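# Arm Communities without Multiplicity Correction in Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the neighborhood graph that the GOLD algorithm of Ban and He uses to detect outlier arms. GOLD deletes an edge permanently when two estimates differ by more than a confidence radius, and its radius grows like $\sqrt{\log n}$ with the number $n$ of arms. We ask how large the radius must be to keep the normal arms in one community. For arbitrary bounded rewards with a common mean, we prove that no correction for $n$ is needed: the leading constants that are optimal for two arms suffice for any number. For identical arms the correction can even be negative. With $n$ fair coins, radius $c/\sqrt t$ and $m\le n^{O(1)}$ pulls per arm, the connectivity threshold is $c^2\sim\log\log m-\frac12\log\log n$ whenever this quantity diverges. As an application, we flag an outlier among tied Bernoulli arms after an asymptotically optimal number of pulls per arm.

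## 1 Introduction

Outlier arm detection looks for the few treatments, articles or regions whose expected rewards stand apart from the rest. Ban and He [1] allow these arms to lie above, below or between the normal ones. Their algorithm GOLD pulls the arms in turn and deletes the edge between two arms once their estimates differ by more than a radius. It reports the arms that fall into small connected components.

After $t$ pulls of each of $n$ arms with rewards in $[0,1]$, GOLD's Hoeffding radius is
$$b\sqrt{\frac2t\log\frac{\pi^2n^3t^2}{6\delta}},\qquad b>1. \tag{1}$$
This radius protects every edge between arms of equal mean. However, the output depends only on the components, so one surviving spanning tree is enough. In this paper, we ask: *what radius does connectivity require?*

There are two obstacles. First, deletion is permanent. An arm needs a single neighbor that stays close to it at all times, so the graph is a geometric graph on entire reward histories.

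Second, sub-Gaussian tail bounds alone cannot remove $n$. Let rewards equal $\pm\sqrt{\log n}$ with probability $1/(2n)$ each, and $0$ otherwise. Then $\mathbb Ee^{X^2}\le2$. Yet any radius below $\sqrt{\log n}$ disconnects the graph after one pull per arm, with probability tending to $1-1/e$.

Our contributions are as follows.

1. For bounded rewards, we give a radius that is independent of $n$ and has optimal leading constants (Theorem 5.1). The reward distributions may differ across arms and over time.
2. We extend the guarantee to normal arms with distinct means (Theorem 5.2).
3. We find the sharp connectivity threshold for fair coins, which decreases with $n$ (Theorem 5.3).
4. We show that the new radius flags a Bernoulli outlier at the optimal first-order time, without knowing any mean (Theorem 5.4).

Section 2 reviews earlier work, and Section 3 states the problem. Sections 4 and 5 give the algorithm and its analysis. Section 6 compares it with GOLD, and Section 7 concludes.

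## 2 Related Work

**Outlier detection in MAB.** Zhuang et al. [2] introduced outlier arms through the $k$-sigma rule, and Zhu et al. [3] made that rule robust. Katariya et al. [4] search for the largest gap between means. The radii in [1, 3, 4] all contain $\log n$ from a union bound over arms.

**Confidence bounds and multiplicity.** Time-uniform radii of iterated-logarithm order are well understood for one arm or one pair [5, 6]. The lil'UCB algorithm [5] avoids a union bound in best-arm identification; see de Heide [7] on multiplicity in that problem. The closest idea to ours is Tukey's gap test [8], which cuts ordered normal sample means at gaps longer than the two-sample critical difference. That test looks at the data once. Theorem 5.1 is a sequential, distribution-free counterpart.

**Random geometric graphs.** Penrose [9] and Hsing and Rootzén [10] determine the longest edge of the minimal spanning tree for Gaussian and related samples in fixed dimension. Our dimension grows with the horizon, and our points need not be identically distributed. We know of no earlier connectivity theorem for this graph.

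Our proofs borrow the Caro–Wei degree sum and the Lovász local lemma (see [12]), as well as the coding of Lipschitz paths from [13]. The balance between tubes and shifts behind Theorem 5.3 is familiar from clustering rates in Strassen's law [11].

## 3 Problem Definition

Let $\Psi=\{1,\dots,n\}$ be the arms. The rewards $X_{i,t}\in[0,1]$ are mutually independent, and $\mathbb EX_{i,t}=y_i$. Let $\hat y_i(t)$ be the average of the first $t$ rewards of arm $i$. A *sweep* pulls each active arm once. Logarithms are natural.

**Definition 3.1 (Neighborhood graph).** Given radii $(r_t)$, the graph $G_m$ joins $i$ and $j$ if
$$|\hat y_i(t)-\hat y_j(t)|\le r_t\quad\text{for all }t\le m.$$
Its connected components are the *arm communities*.

This is the deletion rule of Algorithm 1 in [1], applied at the end of each sweep.

**Definition 3.2 ($(\epsilon,\rho)$-outlier arm group [1]).** Let $\Psi=\mathcal N_l\cup\hat{\mathcal N}\cup\mathcal N_u$, where the means of $\mathcal N_l$ lie below those of $\hat{\mathcal N}$ and the means of $\mathcal N_u$ lie above them. Let $\triangle$ be the least distance from a mean in $\hat{\mathcal N}$ to a mean outside it. Let $\Diamond$ be the largest gap between consecutive means within $\mathcal N_l$ or within $\mathcal N_u$. Then $\hat{\mathcal N}$ is an outlier arm group if:

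1. $\triangle>(1+\epsilon)\Diamond$;
2. $|\hat{\mathcal N}|<(1-\rho)n$, and each of $\mathcal N_l,\mathcal N_u$ is empty or has more than $(1-\rho)n$ arms.

Unlike [1], we allow tied means.

**Problem Definition.** Call radii $(r_t)$ *$\delta$-cohesive* if, for every $n$ and all arms with a common mean, with probability at least $1-\delta$ every $G_m$ is connected. Do nontrivial $\delta$-cohesive radii exist, and how small can they be?

## 4 Proposed Pulling Algorithm

### 4.1 Preliminaries

Fix $\eta\in(0,1)$. With the constant $C_\eta$ of Theorem 5.1, set
$$r^*_t(\delta)=\sqrt{\frac{(1+\eta)\big(\log(1/\delta)+\log\log(et)\big)+C_\eta}{t}}. \tag{2}$$
The algorithm takes a tolerance $g\ge0$ for gaps between normal means. Let $N=\lceil1/g\rceil$ if $g>0$, and $N=1$ if $g=0$.

### 4.2 Algorithm

We keep GOLD's graph updates and change the radius.

*Step 0: Initialization.* Start from the complete graph and an empty list $\Omega$.

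*Step 1: Arm pulling.* In sweep $t$, pull every arm outside $\Omega$.

*Step 2: Edge deletion.* Delete each edge whose estimates differ by more than $r_t=r_t^*(\delta/(4N))+g$.

*Step 3: Flagging.* Append to $\Omega$ every community with fewer than $(1-\rho)n$ arms, and remove it from the graph. Return to Step 1.

The list $\Omega$ can be read at any time. A removed community has no edges to the other arms, so its removal does not affect their communities.

## 5 Theoretical Analysis

We use three classical results.

**(H) Hoeffding's maximal inequality [14].** Take $T$ independent centered variables, each confined to an interval of length $1$. Some partial sum reaches $u$ in absolute value with probability at most $2e^{-2u^2/T}$.

**(L) Local lemma [12].** Suppose each event $A_k$ is independent of the family of its non-neighbors in a graph. If $\mathbb P(A_k)\le x_k\prod_{l\sim k}(1-x_l)$ for numbers $x_k\in[0,1)$, then no $A_k$ occurs with probability at least $\prod_k(1-x_k)$.

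**(C) Cramér's moderate deviations [15].** Let $Z$ be the standardized sum of $t$ independent copies of a fixed bounded, nonconstant variable. Then $\mathbb P(Z\ge z)=(1+o(1))\bar\Phi(z)$ uniformly for $0\le z\le o(t^{1/6})$, where $\bar\Phi$ is the normal tail.

### 5.1 Correctness Analysis

**Theorem 5.1.** *For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. Take any finite set of arms and any $\delta\in(0,1)$. Join $i$ and $j$ if*
$$|(\hat y_i(t)-y_i)-(\hat y_j(t)-y_j)|\le r_t^*(\delta)\quad\text{for all }t\ge1.$$
*This graph is connected with probability at least $1-\delta$. In particular, the radii (2) are $\delta$-cohesive.*

*Even for two arms, neither the coefficient of $\log(1/\delta)$ nor that of $\log\log(et)$ can be lowered below $1$.*

**Theorem 5.2.** *Let $\hat{\mathcal N}$ be an $(\epsilon,\rho)$-outlier arm group, and let $\Diamond\le g<\triangle$. With probability at least $1-\delta$, the algorithm eventually flags every arm of $\hat{\mathcal N}$ and never flags another arm.*

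We prove these theorems through five lemmas; all proofs for this subsection are in the Appendix. The idea is to split each reward history into a *recorded* part and a *free* part. Arms that share a record divide one unit of the degree sum $\sum_i1/(1+d_i)$ among themselves, however unlikely the record is, provided their free parts stay close. We arrange that every complicated record forces a rare event in the free part.

**Notation.** Fix $\gamma\in(0,10^{-3}]$, a power of two $J_0\ge2/\gamma^2$, and an integer $D$ with $2^{(1-D)/2}\le\gamma$. Let $c_*\ge1/\gamma$ be sufficiently large in terms of these constants. Let $m=2^L-1$ and $c_*\le c_0\le\dots\le c_{L-1}$. Define
$$B_k=\{2^k,\dots,2^{k+1}-1\},\qquad w_t=c_k\sqrt t\ \ (t\in B_k),\qquad u_k=\gamma c_k2^{k/2}.$$
For $t\in B_k$ we have $1\le u_k\le\gamma w_t$ and $\sum_{j\le k}u_j\le3.5u_k$.

For $x\in\mathbb R^m$, write $S_t(x)=x_1+\dots+x_t$. Let $x_F$ be $x$ with its coordinates outside $F$ set to zero. Put $\xi_i=(X_{i,t}-y_i)_{t\le m}$. Let $H$ join $i$ and $j$ when $|S_t(\xi_i-\xi_j)|\le w_t$ for all $t\le m$, and let $d_i$ be the degree of $i$ in $H$.

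Let $\tau_k$ be the last time of block $B_{k-D}$, or $0$ if $k<D$. With $w_0=0$, we have $w_{\tau_k}\le\gamma w_t$ for $t\in B_k$. The window statistic
$$W_k(x)=\max_{t\in B_k}|S_t(x)-S_{\tau_k}(x)|/w_t$$
depends only on blocks $k-D+1,\dots,k$.

**Labels.** For a power of two $J$, cut $B_k$ into $\min(J,2^k)$ equal intervals, called *$J$-pieces*. Given $x\in[-1,1]^m$, a piece is *slow* if all partial sums of $x$ from its left end have absolute value at most $u_k$. Otherwise it is *fast*. Singletons are slow.

For $k=0,1,\dots$ in order, we define a free set $F_k\subseteq B_k$ and a level $\ell_k$. Let $J\ge J_0$ be the least power of two for which all $J$-pieces of $B_k$ are slow.

- **(a)** If $J>J_0$, let $F_k$ be the first fast $(J/2)$-piece, and let $\ell_k=J$. This piece has length $2^{k+1}/J$ and consists of two slow $J$-pieces.
- **(b)** Suppose $J=J_0$ and some $t\in B_k$ has $|S_t(x_{F_0\cup\dots\cup F_{k-1}\cup B_k})|>0.8w_t$. Let $F_k$ be the initial segment of $B_k$ ending with the $J_0$-piece that contains the first such $t$. Let $\ell_k=J_0$.
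- **(c)** Otherwise, let $F_k=B_k$ and $\ell_k=0$.

When $\ell_k>0$, the *code* of the block lists the integers $\lfloor S_t(x_{B_k\setminus F_k})/u_k\rfloor$ at the right ends $t$ of its $\ell_k$-pieces. The *label* $\alpha(x)$ consists of the levels, free sets and codes of all blocks.

For a label $\alpha$ that occurs, write $F=\bigcup_kF_k$ and $|\alpha|=\sum_k\ell_k$. Its possible recorded and free parts are
$$U_\alpha=\{x_{F^c}:\alpha(x)=\alpha\},\qquad V_\alpha=\{x_F:\alpha(x)=\alpha\}.$$
These sets are semilinear, hence Borel. Lemma 5.1 states what a label tells us about them.

**Lemma 5.1.** *For all $t$ and $k$:*

1. *If $x,x'\in U_\alpha$, then $|S_t(x-x')|\le6\gamma w_t$.*
2. *If $z\in V_\alpha$, then $|S_t(z)|\le0.81w_t$ and $W_k(z)\le0.82$.*
3. *If $z\in V_\alpha$, then $F_k$ is fast for $z$ in case (a), and $W_k(z)\ge0.79$ in case (b).*

Now fix $\alpha$, so that $F$ is deterministic. Put $R_i=(\xi_i)_F$ and
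$$\theta(z)=\min_j\mathbb P\big(|S_t(R_j-z)|\le(1-6\gamma)w_t\text{ for all }t\le m\big).$$
Lemma 5.2 is the step at which the number of arms disappears.

**Lemma 5.2.**
$$\mathbb E\sum_i\frac{\mathbf 1\{\alpha(\xi_i)=\alpha\}}{1+d_i}\le\max_i\mathbb E\big[\theta(R_i)^{-1};\,R_i\in V_\alpha\big].$$

Lemma 5.3 shows that two free parts separate at about the rate that two arms do.

**Lemma 5.3.** *We have $\theta>0$ on $V_\alpha$, and for every $i$,*
$$\mathbb E\big[\theta(R_i)^{-10};\,R_i\in V_\alpha\big]\le\exp\Big(\sum_ke^{-(1-18\gamma)c_k^2}\Big).$$

Lemma 5.4 shows that the rare events in the free part outweigh the number of labels.

**Lemma 5.4.** *With $\pi_\alpha=\max_i\mathbb P(R_i\in V_\alpha)$,*
$$\sum_\alpha e^{|\alpha|}\pi_\alpha^{0.9}\le\exp\Big(\sum_ke^{-c_k^2}\Big).$$

Together they give our main estimate.

**Lemma 5.5.** *Summing over the components $\mathcal M$ of $H$,*
$$\mathbb E\sum_{\mathcal M}\ \min_{i\in\mathcal M}e^{|\alpha(\xi_i)|}\le\exp\Big(\sum_{k<L}e^{-(1-18\gamma)c_k^2}\Big). \tag{3}$$
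*In particular, the right side bounds the expected number of components, for every $n$.*

### 5.2 Terminal Status of an Arm

As in [1], an arm reaches its terminal status when its community becomes small. We first determine when this happens by chance under the radius $c/\sqrt t$, which corrects for neither time nor $n$. Below, "with high probability" means with probability tending to $1$ as $n\to\infty$.

**Theorem 5.3.** *For $\eta\in(0,1)$ and $K\ge1$ there is $\bar c$ such that the following holds. Let all $n$ arms be Bernoulli$(1/2)$, and let $r_t=c/\sqrt t$. Let $c\ge\bar c$ and $2\le m\le n^K$; both may depend on $n$.*

1. *If $\log m\le e^{(1-\eta)c^2}\sqrt{\log n}$, then $G_m$ is connected with high probability.*
2. *If $\log m\ge e^{(1+\eta)c^2}\sqrt{\log n}$, then $G_m$ has an isolated arm with high probability.*

Thus, for a large fixed $c$, the first false split occurs after $\exp(\Theta(\sqrt{\log n}))$ sweeps. For $m=n$, the threshold is $c^2\sim\frac12\log\log n$. This is half of what two arms need over the same horizon.

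*Proof of (1).* Lowering $c$ only removes edges. We may therefore lower it until $c=\bar c$ or the hypothesis is an equality, so that $c^2=O(\log\log n)$. Let $L=\lceil\log_2(m+1)\rceil\le3\log m$. It suffices to prove connectivity at horizon $2^L-1$. Take $c_k=c$ and $\gamma=\min(10^{-3},\eta/36)$, and put $s=\sqrt{\log n}/c^2\to\infty$.

*Every community contains a simple history.* For large $\bar c$, the right side of (3) is at most
$$\exp\big(3e^{-\eta c^2/2}\sqrt{\log n}\big)\le e^{s/2}.$$
By Markov's inequality, with probability at least $1-e^{-s/2}$ every community contains an arm with $|\alpha(\xi_i)|\le s$. It remains to connect all such arms.

Fix one, and write $x=\xi_i$. Let $h$ vanish on $F$ and equal the average of $x$ on each $\ell_k$-piece outside $F$. Then $|h_t|\le1/2$. The sum $S_t(x_{F^c}-h)$ returns to zero after each such piece, and has absolute value at most $2u_k$ inside it. Lemma 5.1 and slowness give
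$$|S_t(x-h)|\le0.82w_t,\qquad \|h\|_2^2\le\sum_k\frac{\ell_k^2u_k^2}{2^k}\le c^2s^2=\frac{\log n}{c^2}.$$

*Tubes along the segment from $h$ to $0$ are likely.* Let
$$T(v)=\{x':|S_t(x'-v)|\le0.1w_t\text{ for all }t\}.$$
We claim that an independent history $\xi$ has $\mathbb P(\xi\in T(v))\ge n^{-1/2}$ whenever $v=\lambda h$ and $\lambda\in[0,1]$.

Let $A_k$ be the event that all partial sums of $\xi-v$ from the start of $B_k$, within that block, have absolute value at most $c2^{k/2}/40$. These events are independent, and together they imply $\xi\in T(v)$.

Let $Q$ be the law of independent $\pm1/2$ variables with means $v_t$. By (H), $Q(A_k^c)\le\varepsilon:=2e^{-c^2/800}\le1/2$. The relative entropy of $Q$ from $\mathbb P$ on $B_k$ is at most $4\sum_{t\in B_k}v_t^2$. Writing $\mathsf H$ for binary entropy, the data processing inequality gives
$$4\sum_{t\in B_k}v_t^2\ge\frac12\log\frac1{\mathbb P(A_k)}-\mathsf H(\varepsilon).$$
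Summing over blocks,
$$\log\frac1{\mathbb P(\xi\in T(v))}\le\Big(\frac8{c^2}+6K\mathsf H(\varepsilon)\Big)\log n\le\frac12\log n$$
for large $\bar c$. This proves the claim.

*The tubes form a path.* Let $M=\lceil\sqrt{\log n}\rceil$. Given $\xi_i$, each tube $T(lh/M)$, $0\le l\le M$, contains another arm except with probability $e^{-(n-1)/\sqrt n}$. By a union bound over $i$ and $l$, all these tubes are occupied with high probability.

Arm $i$ is adjacent to every other arm in $T(h)$. By Cauchy–Schwarz, $|S_t(h)|/M\le\sqrt t/c\le0.1w_t$. Hence arms in the same or consecutive tubes are equal or adjacent. All these paths end in the common tube $T(0)$, so the graph is connected. ∎

*Proof of (2).* The hypothesis and $m\le n^K$ give $c^2=O(\log\log n)$. Set
$$t_0=\lceil\log^4n\rceil,\qquad Z_i=2\sqrt{t_0}\,(\hat y_i(t_0)-1/2),\qquad z=\sqrt{2\log n}-1.$$
Let $i^*$ maximize $Z_i$. By (C), $n\mathbb P(Z_i\ge z)\to\infty$, so $Z_{i^*}\ge z$ with high probability. In that case, each neighbor $j$ of $i^*$ has $Z_j\ge z-2c$. By (C), the expected number of arms with $Z_j\ge z-2c$ is at most
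$$ne^{-(z-2c)^2/2}\le e^{4c\sqrt{\log n}}.$$

Choose an integer $\Gamma\ge2$ with $a:=(1+\Gamma^{-1/2})^2/(1-\Gamma^{-1})\le1+\eta/4$, and put $t_l=\Gamma^lt_0$. If an edge survives to $t_l$, the difference of its two reward sums changes by at most $c(\sqrt{t_l}+\sqrt{t_{l-1}})$ over $(t_{l-1},t_l]$. This amount is $c\sqrt{2a}$ standard deviations. By (C), it is exceeded with probability at least $e^{-(1+\eta/2)c^2}$, once $\bar c$ and $n$ are large.

These increments are independent of one another and of the first $t_0$ sweeps. For large $n$, at least $\log m/(2\log\Gamma)$ of the intervals end by time $m$. Given the first $t_0$ sweeps, each edge at $i^*$ therefore survives with probability at most
$$\exp\Big(-\frac{e^{\eta c^2/2}\sqrt{\log n}}{2\log\Gamma}\Big)\le e^{-5c\sqrt{\log n}}.$$
A union bound over the possible neighbors isolates $i^*$ with high probability. ∎

We next turn to a true outlier. Let $\mathrm{kl}$ denote the Bernoulli relative entropy.

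**Theorem 5.4.** *Fix $\rho,\delta$, a number $\zeta\in(0,1)$, and means $0<p_l<q<p_u<1$. Consider Bernoulli arms with one outlier of mean $q$. Let $\mathcal N_l$ and $\mathcal N_u$ have common means $p_l$ and $p_u$, and sizes as in Definition 3.2. Let $\kappa$ be the minimum of $\mathrm{kl}(q,p)$ over the means $p$ of the nonempty sides.*

1. *With $g=0$, the algorithm flags the outlier within $(1+\zeta)\log n/\kappa$ sweeps with high probability.*
2. *Suppose the arms are uniformly permuted. Any procedure that pulls each arm at most $(1-\zeta)\log n/\kappa$ times and then names one arm finds the outlier with probability $o(1)$.*

*Proof.* For (1), let $t=\lfloor(1+\zeta)\log n/\kappa\rfloor$ and take a small fixed $a>0$. By Chernoff's bound and the continuity of $\mathrm{kl}$, a normal estimate lies in $[q-a,q+a]$ with probability $O(n^{-1-\zeta/2})$. With high probability none does, while the outlier's estimate is within $a/2$ of $q$. The sequence $(r_t)$ does not depend on $n$ and tends to $0$, so the outlier is isolated.

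For (2), reveal $t=\lfloor(1-\zeta)\log n/\kappa\rfloor$ rewards of every arm. Keep a side that attains $\kappa$, and reveal which arms form the other side. By symmetry, suppose the kept side has mean $p<q$. The posterior probability of being the outlier increases with the reward sum, so the best guess is a remaining arm with the largest estimate.

Choose $a>0$ with $(1-\zeta)\mathrm{kl}(q+a,p)<\kappa$. Each arm of the kept side has an estimate of at least $q+a$ with probability $e^{-t\,\mathrm{kl}(q+a,p)+o(t)}\gg1/n$. There are more than $(1-\rho)n$ such arms, so with high probability one of them beats the outlier. ∎

## 6 Comparison with GOLD

Our comparison is analytical. Consider the instances of Theorem 5.4. The radius (1) is at least $b\sqrt{6\log n/t}$. By (H), the estimation error of a fixed pair is $o(\sqrt{\log n/t})$ uniformly over $t=O(\log n)$, with high probability. Hence radius (1) needs at least $(6b^2-o(1))\log n/\triangle^2$ sweeps to cut the outlier's edge to a fixed arm on the nearer side.

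By Pinsker's inequality, $\kappa\ge2\triangle^2$. The new radius is therefore faster by an asymptotic factor of at least $12b^2$. For click rates $0.03$ and $0.06$, the factor is at least $80b^2$.

The results have three limitations.

- Our $C_\eta$ is large and unoptimized, so we claim no gain at practical sizes.
- The algorithm takes a tolerance $g$ where GOLD takes a ratio $\epsilon$, and it does not certify that its list is complete.
- Theorem 5.4 concerns pulls per arm, not the total cost of a fully adaptive method.

## 7 Conclusion

In this paper, we determined the radius needed to keep a community of equal-mean arms connected under permanent edge deletion. For bounded rewards, the leading constants for two arms suffice for every number of arms. For fair coins, additional arms lower the threshold.

## Appendix

We start with a tail bound. For any arm $i$, deterministic set $F$ and $a\ge0$,
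$$\mathbb P\big(W_k((\xi_i)_F)\ge a\big)\le2J_0e^{-2(1-\gamma)a^2c_k^2}. \tag{4}$$
Indeed, each $J_0$-piece $[p,q]$ of $B_k$ has $p/q\ge1-\gamma$. Apply (H) on $(\tau_k,q]$ with threshold $ac_k\sqrt p$, and sum over the pieces.

**Proof of Lemma 5.1.** (1) Let $t\in B_k$. Equal codes make the sums of $x$ and $x'$ over each earlier block $j$ differ by less than $u_j$. In block $k$, the completed pieces contribute a difference of less than $u_k$. The current piece contributes at most $2u_k$, by slowness. The total is at most $5.5u_k\le6\gamma w_t$.

(2) We show by induction on $k$ that
$$|S_t(z)|\le0.8w_t+2\sum_{j\le k}u_j\qquad(t\in B_k).$$
Case (c) is immediate. In case (a), the sum stays within $2u_k$ of its value at the end of the previous block. In case (b), its absolute value is at most $0.8w_t$ at the times of $B_k$ before the last piece of $F_k$. From then on, it stays within $u_k$ of its value just before that piece. Since $w_t$ is nondecreasing, the induction closes.

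Thus $|S_t(z)|\le(0.8+7\gamma)w_t\le0.81w_t$, and $W_k(z)\le0.81(1+\gamma)\le0.82$.

(3) Case (a) holds by construction. In case (b), the first violating time $t$ lies in $F_k$, so $|S_t(z)|>0.8w_t$. By (2), $|S_{\tau_k}(z)|\le\gamma w_t$. Hence $W_k(z)\ge0.79$. ∎

**Proof of Lemma 5.2.** Let $I_j=\mathbf 1\{(\xi_j)_{F^c}\in U_\alpha\}$ and $I=\sum_jI_j$. If $\alpha(\xi_i)=\alpha$, then $I_i=1$ and $R_i\in V_\alpha$.

Condition on all the vectors $(\xi_j)_{F^c}$ and on $R_i$, and suppose $\alpha(\xi_i)=\alpha$. The vectors $R_j$, $j\ne i$, remain independent and keep their laws. By Lemma 5.1(1), an arm $j$ with $I_j=1$ is adjacent to $i$ whenever the event defining $\theta(R_i)$ occurs for $j$. So $d_i$ stochastically dominates $\mathrm{Bin}(I-1,\theta)$, where $\theta=\theta(R_i)$. Moreover,
$$\mathbb E\frac1{1+\mathrm{Bin}(I-1,\theta)}=\frac{1-(1-\theta)^I}{I\theta}\le\frac1{I\theta}.$$
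Since $R_i$ is independent of $(I_j)_j$, the left side of the lemma is at most
$$\sum_i\mathbb E[I_i/I]\ \mathbb E\big[\theta(R_i)^{-1};\,R_i\in V_\alpha\big],$$
where $0/0=0$. Finally, $\sum_iI_i/I\le1$. ∎

**Proof of Lemma 5.3.** Let $a=1-7\gamma$, and for any $z$ define
$$q_k(z)=2J_0\exp\Big(-2(1-\gamma)c_k^2\big(a-\min\{W_k(z),0.82\}\big)^2\Big).$$
Since $a-0.82>0.17$, we have $q_k\le1/(40D)$ for large $c_*$.

Fix $z\in V_\alpha$ and an arm $j$. Let $A_k=\{W_k(R_j)>a-W_k(z)\}$. If no $A_k$ occurs, induction on $k$ gives
$$|S_t(R_j-z)|\le aw_t+w_{\tau_k}\le(1-6\gamma)w_t\qquad(t\in B_k).$$
By (4) and Lemma 5.1(2), $\mathbb P(A_k)\le q_k(z)$. Also, $A_k$ is independent of the family $\{A_l:|l-k|\ge D\}$. So (L) applies with $x_k=2q_k(z)$, and
$$\theta(z)\ge\prod_k(1-2q_k(z))\ge\exp\Big(-4\sum_kq_k(z)\Big).$$

The variables $q_k(R_i)$ are independent within each residue class of $k$ modulo $D$. Hölder's inequality across the classes, followed by $e^x\le1+2x$ on $[0,1]$, gives
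$$\mathbb Ee^{40\sum_kq_k(R_i)}\le\prod_k\big(\mathbb Ee^{40Dq_k(R_i)}\big)^{1/D}\le\exp\Big(80\sum_k\mathbb Eq_k(R_i)\Big).$$

To bound $\mathbb Eq_k(R_i)$, split according to the interval $[v,v+\gamma)$ that contains $\min\{W_k(R_i),0.82\}$, where $v\in\gamma\mathbb Z\cap[0,0.82]$. There are at most $1/\gamma$ intervals. By (4), each contributes at most
$$4J_0^2\exp\Big(-2(1-\gamma)c_k^2\big[v^2+(1-8\gamma-v)^2\big]\Big)\le4J_0^2e^{-(1-17\gamma)c_k^2},$$
because the bracket is at least $(1-8\gamma)^2/2$. Hence $80\,\mathbb Eq_k(R_i)\le e^{-(1-18\gamma)c_k^2}$ for large $c_*$. ∎

**Proof of Lemma 5.4.** Let $\ell_k>0$. By Lemma 5.1(3), $R_i\in V_\alpha$ forces an event that depends only on blocks $k-D+1,\dots,k$.

- In case (a), (H) bounds its probability by $2e^{-\gamma^2c_k^2\ell_k}\le2e^{-2c_k^2\ell_k/J_0}$.
- In case (b), (4) bounds its probability by $2J_0e^{-1.24c_k^2}$.

For large $c_*$, both bounds are at most $e^{-1.2c_k^2\ell_k/J_0}$.

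Among the blocks of positive level, choose one of highest level, breaking ties to the left. Call it a *leader*, and assign to it all unassigned blocks of positive level at distance less than $D$, including itself. Repeat with the unassigned blocks. Leaders are at least $D$ apart, so their events are independent. Therefore
$$\pi_\alpha^{0.9}\le\prod_{k\text{ leader}}e^{-1.08c_k^2\ell_k/J_0}.$$

We now count labels. A block of level $J$ has at most $J$ possible free sets. Its code starts in $\{-1,0,1\}$ and moves by at most $1$ per piece, so there are at most $3^J$ codes.

Consider a leader of level $J$. Each of the at most $2D-1$ positions near it either is not assigned to it or carries block data of level at most $J$. This gives at most $1+2J3^J\le e^{2J}$ choices per position. The assigned blocks add at most $2DJ$ to $|\alpha|$.

The leaders, their levels and these choices determine $\alpha$. Hence
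$$\sum_\alpha e^{|\alpha|}\pi_\alpha^{0.9}\le\prod_k\Big(1+\sum_{J\ge J_0}e^{6DJ-1.08c_k^2J/J_0}\Big)\le\prod_k\big(1+e^{-c_k^2}\big)$$
for large $c_*$. ∎

**Proof of Lemma 5.5.** Every arm $i$ in a component $\mathcal M$ has $1+d_i\le|\mathcal M|$. So the left side of (3) is at most $\mathbb E\sum_ie^{|\alpha(\xi_i)|}/(1+d_i)$.

Split this sum by labels. Apply Lemma 5.2, then Hölder's inequality with exponents $10/9$ and $10$, then Lemmas 5.3 and 5.4. The result is at most
$$\exp\Big(\sum_k\big[e^{-c_k^2}+0.1\,e^{-(1-18\gamma)c_k^2}\big]\Big).$$
For large $c_*$, this implies (3). ∎

**Proof of Theorem 5.1.** Choose $\gamma$ with $(1-18\gamma)(1+\eta)\ge1+\eta/2$. Take $C_\eta\ge c_*^2$, and put
$$c_k^2=(1+\eta)\log\frac{1+k\log2}{\delta}+C_\eta.$$
Then $w_t\le t\,r_t^*(\delta)$. If $C_\eta$ is large enough in terms of $\eta$,
$$\sum_{k\ge0}e^{-(1-18\gamma)c_k^2}\le\delta e^{-C_\eta/2}\sum_{k\ge0}(1+k\log2)^{-1-\eta/2}\le\frac\delta2.$$
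There is always at least one component. So by Lemma 5.5, $H$ is disconnected with probability at most $e^{\delta/2}-1\le\delta$.

As $L\to\infty$, the graphs $H$ decrease on a finite vertex set and therefore stabilize. Their limit is connected with probability at least $1-\delta$, and it is a subgraph of the graph in the theorem.

For sharpness, take two fair coins and let
$$tr_t^2=a_1\log(1/\delta)+a_2\log\log(et)+C,$$
with nonnegative constants. The difference of the two rewards has variance $1/2$. If $a_2<1$, the law of the iterated logarithm shows that the edge is deleted almost surely. If $a_1<1$, apply (C) at $t=\lceil\log^4(1/\delta)\rceil$. The edge is deleted with probability at least $\delta^{a_1+o(1)}$, which exceeds $\delta$ for small $\delta$. ∎

**Proof of Theorem 5.2.** Split each nonempty side into at most $N$ classes of consecutive means, each of diameter at most $g$. For two consecutive classes on one side, select a highest arm of the lower class and a lowest arm of the upper class. Their means differ by at most $\Diamond\le g$.

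Apply Theorem 5.1 at level $\delta/(4N)$ to every class and every selected pair. There are fewer than $4N$ such sets, so with probability at least $1-\delta$ all their graphs are connected. Each edge of these graphs joins means at most $g$ apart, so it belongs to every $G_m$. Each nonempty side therefore stays inside a community of more than $(1-\rho)n$ arms, and no normal arm is flagged.

Finally, $r_t\to g<\triangle$. By the strong law of large numbers, every edge leaving $\hat{\mathcal N}$ is eventually deleted almost surely. Since $|\hat{\mathcal N}|<(1-\rho)n$, all its arms are flagged by then. ∎
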